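# A Short Proof of Robust Learnability with Unknown Perturbation Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Hanneke and Srebro (2021) proved that a class of finite Littlestone dimension can be robustly learned through a perfect attack oracle, with a sample size that depends on the class only through its primal and dual VC dimensions, and a number of queries linear in its Littlestone dimension. We give a short proof of this theorem, with better bounds. The only outside results it uses are Sauer's lemma and Massart's lemma. The new step is a Halving algorithm for infinite classes, which votes over a largest set of consistent hypotheses that a shallow decision tree can tell apart.

## 1 Introduction

An adversary may replace a test instance $x\in\mathcal X$ by any point of a perturbation set $\mathcal U(x)\subseteq\mathcal X$. We want a predictor that withstands these replacements, but we do not know $\mathcal U$. We can only submit a predictor and a labeled example to an *attack oracle*, which returns a successful perturbation whenever there is one.

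Let $\mathcal H$ have VC dimension $d$, dual VC dimension $d^*$ and Littlestone dimension $\mathrm{lit}(\mathcal H)$, and put $\kappa=d\,{d^*}^2\log^2 d^*$. The main theorem of Montasser, Hanneke and Srebro (2021, Theorem 2) says that, in the realizable setting, $\mathcal H$ can be robustly learned with

$$m=O\Big(\frac{\kappa\log^2(\kappa/\varepsilon)+\log(2/\delta)}{\varepsilon}\Big)\text{ samples and }\Big(2^{O(d\kappa)}\,\mathrm{lit}(\mathcal H)+m\Big)\log m\,\log\frac{\log m}{\delta}\text{ queries.}\tag{1}$$

The known proofs rest on a substantial theorem of Hanneke, Livni and Moran (2021) about online learning with sparse majority votes.

> **Main Question:** Can the guarantee (1) be proved directly from the definitions of the VC and Littlestone dimensions?

We give such a proof in three steps. *Halving* fits a small sample robustly with a mixture of hypotheses. *Bagging* turns these mixtures into a weak robust learner. *Boosting* makes the weak learner strong. Appendix A contains the whole argument, and Table 1 compares the bounds.

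| | Sample complexity | Oracle complexity |
|---|---|---|
| Montasser et al. (2021) | $\tilde O(d\,{d^*}^2)$ | $2^{\tilde O(d^2{d^*}^2)}\,\mathrm{lit}(\mathcal H)$ |
| Their reduction with bagging (Montasser, 2026) | $\tilde O(d\,d^*)$ | $\mathrm{poly}(d,d^*)\,\mathrm{lit}(\mathcal H)$ |
| Theorem 1 | $\tilde O(d)$ | $2^{O(d)}\,\mathrm{lit}(\mathcal H)$ |
| Corollary 2 | $\tilde O(d)$ | $\tilde O(d\,d^*)\,\mathrm{lit}(\mathcal H)$ |

*Table 1: Realizable guarantees for constant $\varepsilon$ and $\delta$, with logarithmic factors hidden. The sample bound in the second row comes from applying bagging to the class of sparse majority votes.*

**Related Work.** The original proof of (1) starts from the online learner of Hanneke et al. (2021) and cycles it through a sample until the oracle finds no attack. It then bounds the primal and dual VC dimensions of the learner's outputs and discretizes the perturbations through further queries. Boosting, sparsification and sample compression give a weak learner, and a second round of boosting and compression finishes the proof.

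Montasser (2026) and Hanneke and Shaeiri (2026) showed that bagging robust empirical risk minimizers learns VC classes, and Montasser noted the improvement this gives in the attack oracle model. This is the simplest earlier route to (1) that we know. It removes the discretization and the first round of boosting. It still needs the online learner of Hanneke et al. and a VC bound for its outputs. That learner is built from weighted families of version spaces, a minimax theorem for infinite games, and sparsification. The related learner of Chase and Mehalel (2026) uses the same minimax theorem, together with $\varepsilon$-nets and Hedge.

Our contribution is Lemma 5, which replaces this machinery by one version space and one inequality. Its conclusion also follows from the margin bound of Hanneke et al. (2021, Theorem 4), but its algorithm and proof are new to our knowledge. It extends the classical Halving algorithm (see Littlestone, 1988).

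The other ideas are borrowed, and we prove them in the form we need.

- Lemma 4 is a form of the Sauer lemma for trees (Bhaskar, 2021; see also Ben-David et al., 2009).
- Lemma 6 adapts the leave-one-out analysis of Montasser (2026) and Hanneke and Shaeiri (2026) to mixtures. Averaging over all subsamples, and finishing with a Rademacher bound, are due to Hanneke and Shaeiri.
- Boosting the robust loss follows Montasser et al. (2021). We use weight doubling as in Clarkson (1995) and the compression argument of Littlestone and Warmuth (1986).

## 2 Preliminaries

Let $\mathcal Y=\{\pm1\}$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $d=\mathrm{vc}(\mathcal H)\ge1$. The dual VC dimension $d^*$ is the VC dimension of $\{h\mapsto h(x):x\in\mathcal X\}$. We read $d^*$, and logarithms in asymptotic bounds, as being at least $1$. As usual, all events are assumed measurable.

A predictor $f:\mathcal X\to\mathcal Y$ is *robustly correct* on $(x,y)$ if $f(z)=y$ for all $z\in\mathcal U(x)$. Its robust risk $\mathrm R_{\mathcal U}(f;\mathcal D)$ is the probability that this fails for $(x,y)\sim\mathcal D$. A sample is *realizable* if some $h\in\mathcal H$ is robustly correct on all of it. A distribution is *realizable* if $\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)=0$. In that case $S\sim\mathcal D^m$ is almost surely realizable, because the probability that it is not is at most $m\,\mathrm R_{\mathcal U}(h;\mathcal D)$ for every $h\in\mathcal H$.

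**Littlestone Dimension.** For $V\subseteq\mathcal H$, write $V_{x,y}=\{h\in V:h(x)=y\}$. The dimension $\mathrm{lit}(V)$ is the largest depth of a complete binary decision tree, querying values $h(x)$, in which every leaf is reached by some $h\in V$. We set $\mathrm{lit}(\emptyset)=-1$. If $0\le\mathrm{lit}(V)<\infty$, then for every $x$ one of $V_{x,+1},V_{x,-1}$ has smaller dimension than $V$. Otherwise their two trees could be joined under the root $x$.

**Mixtures.** A *mixture* $\mu$ is a finitely supported distribution on $\mathcal H$. We identify a finite nonempty set with the uniform distribution on it. Define

$$\ell(\mu;z,y)=\Pr_{h\sim\mu}[h(z)\ne y],\qquad \ell_{\mathcal U}(\mu;x,y)=\max_{z\in\mathcal U(x)}\ell(\mu;z,y).$$

The maximum is over finitely many values, and is $0$ if $\mathcal U(x)=\emptyset$. Let $\mathrm{MAJ}(\mu)$ be the majority vote of $\mu$, with ties going to $+1$. It can err on $(z,y)$ only if $\ell(\mu;z,y)\ge1/2$, so

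$$\mathrm R_{\mathcal U}(\mathrm{MAJ}(\mu);\mathcal D)\le 2\,\mathbb E_{(x,y)\sim\mathcal D}\,\ell_{\mathcal U}(\mu;x,y).\tag{2}$$

**Two Textbook Facts** (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26).

- *Sauer's lemma.* A class of VC dimension at most $d$ has at most $(en/d)^d$ label patterns on any sequence of $n\ge d$ points.
- *Massart's lemma.* For nonempty $A\subseteq\{0,1\}^n$ and uniform $\sigma\in\{\pm1\}^n$, we have $\mathbb E\max_{a\in A}\sum_i\sigma_ia_i\le\sqrt{2n\ln|A|}$.

## 3 Learning from a Perfect Attack Oracle

**Definition 1 (Perfect Attack Oracle).** Given any predictor $f$ and example $(x,y)$, the oracle $\mathsf O_{\mathcal U}$ returns some $z\in\mathcal U(x)$ with $f(z)\neq y$, or reports that there is none. As in Montasser et al. (2021), its answer is a fixed function of the query.

A learner *robustly PAC learns* $\mathcal H$ with $m$ samples and $q$ queries if the following holds for every $\mathcal U$, every oracle $\mathsf O_{\mathcal U}$ and every realizable $\mathcal D$. Given $S\sim\mathcal D^m$, it makes at most $q$ queries, and with probability at least $1-\delta$ over $S$ and its own coins it outputs $\hat h$ with $\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le\varepsilon$.

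**Summary of Results.** Theorem 1 implies (1). The other two results are supplements. Corollary 2 makes the number of queries polynomial, and Theorem 3 shows that finite Littlestone dimension is necessary.

### 3.1 Algorithm and guarantees in the realizable setting

**Theorem 1.** *For any class $\mathcal H$ with $\mathrm{vc}(\mathcal H)=d$ and $\mathrm{lit}(\mathcal H)<\infty$, and any $\varepsilon,\delta\in(0,1)$, Algorithm 1 robustly PAC learns $\mathcal H$ with:*

1. *Sample complexity* $m=O\Big(\dfrac{d\log^2(d/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)$.
2. *Oracle complexity* $O\Big(\big(2^{O(d)}\,\mathrm{lit}(\mathcal H)+m\big)\log m\,\log(1/\delta)\Big)$.

Since $d\le\kappa$, both bounds are within those of (1). The algorithm relies on one notion.

**Definition 2 (Separable Sets).** A set $P\subseteq\mathcal H$ is *$0$-separable* if $|P|\le1$. It is *$(t+1)$-separable* if, for some $x\in\mathcal X$, both $P_{x,+1}$ and $P_{x,-1}$ are $t$-separable. Let $N_t(V)$ be the largest size of a $t$-separable subset of $V$.

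In other words, a decision tree of depth $t$ sends the members of a $t$-separable set to distinct leaves. Hence subsets of $t$-separable sets are $t$-separable, and $1\le N_t(V)\le2^t$ for nonempty $V$.

Set $\gamma=1/64$. Fix an absolute integer constant $c\ge 2$ with $2\ln(ec)\le\gamma^2c$, and let $n=cd$. Let $K$ be the least integer with

$$(1+\gamma)^K>(2/\gamma)^{\mathrm{lit}(\mathcal H)}(1+\gamma/2)^K,\tag{3}$$

so that $K=O(\mathrm{lit}(\mathcal H))$. Fix a default hypothesis $h_0\in\mathcal H$ and a deterministic rule for breaking ties. For a sequence $L$ and a set of positions $I$, let $L_I$ be the corresponding subsequence.

---

**Algorithm 1: Halve, Bag, Boost**

**Input:** a sample $S=((x_i,y_i))_{i\le m}$, confidence $\delta$, and the oracle $\mathsf O_{\mathcal U}$.

Set $T=6\lceil\log_2(2m)\rceil$ and $B=\lceil\log_2(2/\delta)\rceil$. Make up to $B$ attempts as follows, and output $h_0$ if all fail.

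1. Set $w_1=\dots=w_m=1$.
2. For $t=1,\dots,T$:
   - Draw a sequence $L_t$ of $n-1$ examples independently from $S$, with probabilities proportional to $w$. Let $f_t=\mathrm{MAJ}(\mathsf{Bag}(L_t))$.
   - Query $f_t$ on each $(x_i,y_i)$, and double $w_i$ if $f_t$ is not robustly correct there.
3. If $w_i<2^{T/2}$ for all $i$, output $\mathrm{MAJ}(f_1,\dots,f_T)$ and stop.

$\mathsf{Bag}(L)$: Return the average of the mixtures $\mathsf{Halve}(L_I)$ over all $2^{|L|}$ sets of positions $I$.

$\mathsf{Halve}(L)$: Set $V=\mathcal H$. For $t=K-1,K-2,\dots,0$:

1. Let $P$ be a largest $t$-separable subset of $V$.
2. Query the oracle on each $(x,y)\in L$, using the predictor that equals $y$ at $z$ exactly when $\ell(P;z,y)\le\gamma$.
3. If no query returns a perturbation, return $P$. Otherwise take the first returned $z$, with its label $y$, and set $V\leftarrow V_{z,y}$.

If $V$ becomes empty or the loop ends, return $\{h_0\}$.

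---

The proof is in Appendix A, and we describe its main idea here. Classical Halving votes over the whole version space $V$ and measures progress by $|V|$, which may be infinite. We vote over $P$ and measure progress by $N_t(V)$. A perturbation $z$ eliminates more than a $\gamma$ fraction of $P$. The same point $z$ separates the eliminated voters from everything that survives, at the cost of one more level in the tree. So $K$ successful attacks would give a $K$-separable set of size at least $(1+\gamma)^K$, which is more than the Littlestone dimension allows.

It matters that $\mathsf{Halve}$ returns a mixture with small loss, rather than just a correct majority vote. The loss $\ell$ is linear in the mixture, so the analysis of $\mathsf{Bag}$ involves only the VC dimension of $\mathcal H$ itself.

The factor $2^{O(d)}$ comes from listing all subsamples. Sampling them instead, as Montasser (2026) and Hanneke and Shaeiri (2026) do following Moran and Yehudayoff (2016), gives the next bound. The proof is in Appendix B.

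**Corollary 2.** *The sample complexity of Theorem 1 can be achieved with $O\big((d\,d^*\,\mathrm{lit}(\mathcal H)+m)\log m\,\log(1/\delta)\big)$ queries.*

### 3.2 Lower bound on oracle complexity

The class $\mathcal H$ *contains $k$ thresholds* if there are $x_1,\dots,x_k\in\mathcal X$ and $h_1,\dots,h_k\in\mathcal H$ such that $h_r(x_j)=+1$ exactly when $j\le r$. The next result uses the construction of Montasser et al. (2021, Theorem 5). Appendix C analyzes it by counting transcripts.

**Theorem 3.** *If $\mathcal H$ contains $k\ge2$ thresholds and $\varepsilon<1/2$, then robustly PAC learning $\mathcal H$ takes at least $\log_2((1-\delta)(k-1))$ queries, whatever the sample size.*

A class of infinite Littlestone dimension contains arbitrarily many thresholds, by a theorem of Shelah (see Alon et al., 2019). Theorems 1 and 3 therefore recover the known characterization: $\mathcal H$ is robustly learnable in this model if and only if $\mathrm{lit}(\mathcal H)<\infty$.

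### 3.3 Gaps and open questions

Montasser et al. (2021) asked whether $\mathrm{poly}(d)\,\mathrm{lit}(\mathcal H)$ queries suffice with a sample size independent of $\mathrm{lit}(\mathcal H)$. Corollary 2 does not settle this, since $d^*$ can be exponential in $d$. We also do not know whether the factor $\log^2(d/\varepsilon)$ in Theorem 1 can be removed while keeping its query bound.

## 4 Discussion

Proper robust empirical risk minimization cannot in general be carried out with boundedly many attack queries. For example, take the singletons on $\mathbb N$, negative labels, and $\mathcal U(x)=\mathbb N\setminus\{i\}$ for an unknown $i$. If the oracle returns the least misclassified perturbation, each query tests only one candidate for $i$. Earlier proofs got around this by passing to a larger class and bounding its complexity. The proof here uses mixtures over $\mathcal H$ instead, and finds them by Halving. Like the original result, it bounds samples and queries and makes no claim about running time.

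## A Auxiliary Lemmas and Proof of Theorem 1

**Lemma 4 (Counting).** *If $P$ is $t$-separable and $0<\beta\le1$, then $|P|\le\beta^{-\mathrm{lit}(P)}(1+\beta)^t$.*

**Proof.** This is clear if $t=0$ or $P=\emptyset$. Otherwise some $x$ splits $P$ into two $(t-1)$-separable sets, one of which has smaller Littlestone dimension than $P$. By induction on $t$,

$$|P|\le\big(\beta^{-\mathrm{lit}(P)}+\beta^{-\mathrm{lit}(P)+1}\big)(1+\beta)^{t-1}=\beta^{-\mathrm{lit}(P)}(1+\beta)^t.\qquad\blacksquare$$

**Lemma 5 (Halving).** *If $L$ is realizable, then $\ell_{\mathcal U}(\mathsf{Halve}(L);x,y)\le\gamma$ for every $(x,y)\in L$.*

**Proof.** A hypothesis that is robustly correct on $L$ is never removed, so $V$ stays nonempty. A set returned in step 3 has the stated property, by the choice of queries. It remains to show that some round returns.

Suppose none does. Let $V_K=\mathcal H$, and let $V_t$ be the value of $V$ after round $t$. In that round, $P\subseteq V_{t+1}$ has size $N_t(V_{t+1})\ge N_t(V_t)$, and the chosen $(z,y)$ satisfies $|P_{z,-y}|>\gamma|P|$.

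Let $Q$ be a largest $t$-separable subset of $V_t$. All its members give $z$ the label $y$. So $z$ splits $Q\cup P_{z,-y}\subseteq V_{t+1}$ into the two $t$-separable sets $Q$ and $P_{z,-y}$. Therefore

$$N_{t+1}(V_{t+1})\ \ge\ |Q|+|P_{z,-y}|\ \ge\ (1+\gamma)\,N_t(V_t).$$

Since $N_0(V_0)=1$, we get $N_K(\mathcal H)\ge(1+\gamma)^K$. By (3), this contradicts Lemma 4 with $\beta=\gamma/2$. $\blacksquare$

**Lemma 6 (Bagging).** *Let $D$ be a distribution on the examples of a realizable sample. For independent $L\sim D^{n-1}$ and $(x,y)\sim D$,*

$$\mathbb E\,\ell_{\mathcal U}(\mathsf{Bag}(L);x,y)\le4\gamma.$$

**Proof.** Fix a realizable sequence $Z=((x_i,y_i))_{i\le n}$ and let $\mu=\mathsf{Bag}(Z)$. Choose $z_i\in\mathcal U(x_i)$ attaining $\ell_{\mathcal U}(\mu;x_i,y_i)$, and put $a_i(h)=\mathbf 1[h(z_i)\ne y_i]$. If $\mathcal U(x_i)$ is empty, put $a_i=0$.

To draw $h\sim\mu$, draw $I\subseteq[n]$ uniformly and then $h\sim\mathsf{Halve}(Z_I)$. The signs $\sigma_i=1-2\cdot\mathbf 1[i\in I]$ are independent and uniform, and the points $z_i$ do not depend on them. We have

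$$\sum_{i=1}^n\ell_{\mathcal U}(\mu;x_i,y_i)=\mathbb E\sum_{i=1}^na_i(h)=\mathbb E\sum_{i=1}^n\sigma_ia_i(h)+2\,\mathbb E\sum_{i\in I}a_i(h).$$

By Sauer's lemma, the vector $(a_i(h))_{i\le n}$ takes at most $(ec)^d$ values as $h$ ranges over $\mathcal H$. So Massart's lemma bounds the first term on the right by $\sqrt{2nd\ln(ec)}\le\gamma n$. Lemma 5 bounds the second by $2\gamma\,\mathbb E|I|=\gamma n$.

Let $Z^{-i}$ be $Z$ without its $i$-th entry. The mixture $\mathsf{Bag}(Z^{-i})$ is the average over the half of the sets $I$ that omit $i$, so $\mathsf{Bag}(Z^{-i})\le2\mu$ pointwise on $\mathcal H$. Hence

$$\frac1n\sum_{i=1}^n\ell_{\mathcal U}(\mathsf{Bag}(Z^{-i});x_i,y_i)\le4\gamma.$$

For $Z\sim D^n$, each summand has the expectation in the statement. $\blacksquare$

**Proof of Theorem 1.**

**Zero Empirical Robust Loss.** Fix a realizable $S$ and consider one attempt. Let $W_t$ be the total weight after round $t$, and let $D_t$ be the sampling distribution in that round. Then $W_t=W_{t-1}(1+\mathrm R_{\mathcal U}(f_t;D_t))$. By Lemma 6 and (2),

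$$\mathbb E\big[\mathrm R_{\mathcal U}(f_t;D_t)\mid\text{earlier rounds}\big]\le1/4.\tag{4}$$

So $\mathbb E\,W_T\le m(5/4)^T$. A failed attempt has $W_T\ge2^{T/2}$. By Markov's inequality and $(25/32)^3<1/2$, this has probability at most

$$m(25/32)^{T/2}\le m\,2^{-T/6}\le1/2.$$

Thus all $B$ attempts fail with probability at most $\delta/2$. In a successful attempt, more than half of the $f_t$ are robustly correct on each example of $S$. Their majority is then robustly correct on all of $S$.

**Robust Generalization.** Put $s=(n-1)T$. The oracle is a fixed function, so $\mathsf{Bag}$ is a fixed function of its input. The output of a successful attempt is therefore $\phi(S_{\mathbf j})$, where $\phi$ is a fixed map and $\mathbf j\in[m]^s$ lists the indices drawn in that attempt.

For each fixed $\mathbf j$, the predictor $\phi(S_{\mathbf j})$ is independent of the examples whose indices are not in $\mathbf j$, and there are at least $m-s$ of these. So the probability that it has robust risk above $\varepsilon$ and is robustly correct on $S$ is at most $e^{-\varepsilon(m-s)}$. Summed over the $m^s$ choices of $\mathbf j$, this is at most $\delta/2$ provided

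$$m\ \ge\ s+\frac{s\ln m+\ln(2/\delta)}{\varepsilon}.\tag{5}$$

Since $s=O(d\log m)$, condition (5) holds for $m=\lceil C(d\log^2(d/\varepsilon)+\log(1/\delta))/\varepsilon\rceil$ with a large enough absolute constant $C$. The two failure probabilities add up to at most $\delta$.

**Oracle Complexity.** A call to $\mathsf{Halve}$ makes at most $nK$ queries, so a call to $\mathsf{Bag}$ makes at most $2^nnK=2^{O(d)}\mathrm{lit}(\mathcal H)$. The total is at most $BT(2^nnK+m)$, which is the stated bound. $\blacksquare$

## B Proof of Corollary 2

Let $M=cd^*$. For each round of each attempt, draw in advance independent uniform sets $I_1,\dots,I_M\subseteq[n-1]$. In that round, replace $\mu=\mathsf{Bag}(L)$ by $\nu=\frac1M\sum_j\mathsf{Halve}(L_{I_j})$. This costs at most $MnK=O(dd^*\mathrm{lit}(\mathcal H))$ queries.

Fix $L$, and let $\Delta=\max_{z,y}\big(\ell(\nu;z,y)-\ell(\mu;z,y)\big)\ge0$. For the analysis, draw $h_j\sim\mathsf{Halve}(L_{I_j})$ independently, so that $h_1,\dots,h_M$ are i.i.d. from $\mu$. Jensen's inequality, followed by symmetrization with uniform signs $\sigma_j$, gives

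$$\mathbb E\Delta\le\mathbb E\max_{z,y}\Big(\frac1M\sum_j\mathbf 1[h_j(z)\ne y]-\ell(\mu;z,y)\Big)\le\frac2M\,\mathbb E\max_{z,y}\sum_j\sigma_j\mathbf 1[h_j(z)\ne y].$$

By Sauer's lemma for the dual class, the last maximum is over at most $2(ec)^{d^*}\le(ec)^{2d^*}$ vectors. Massart's lemma gives $\mathbb E\Delta\le2\sqrt2\,\gamma\le4\gamma$.

Now $\ell_{\mathcal U}(\nu;x,y)\le\ell_{\mathcal U}(\mu;x,y)+\Delta$. By Lemma 6 and (2), the expected robust risk of $\mathrm{MAJ}(\nu)$ is at most $16\gamma=1/4$. So (4) still holds.

For generalization, condition on all the sets drawn in advance, which are independent of $S$. Each attempt then has its own fixed map $\phi$, so the union bound gains a factor $B$. This replaces $\ln(2/\delta)$ in (5) by $\ln(2B/\delta)=O(\log(1/\delta))$. $\blacksquare$

## C Lower Bound Proof for Section 3.2

**Proof of Theorem 3.** Let $\mathcal D$ be uniform on $(x_1,+1)$ and $(x_k,-1)$. For $r\in[k-1]$, set

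$$\mathcal U_r(x_1)=\{x_1,\dots,x_r\},\qquad\mathcal U_r(x_k)=\{x_{r+1},\dots,x_k\},$$

and $\mathcal U_r(x)=\{x\}$ elsewhere. Then $h_r$ has robust risk $0$. A predictor with robust risk below $1/2$ must agree with $h_r$ on $x_1,\dots,x_k$, so each predictor succeeds for at most one $r$.

Let the oracle return the misclassified perturbation of least index at $x_1$, and of greatest index at $x_k$. As $r$ varies, a fixed query at $x_1$ has at most two possible answers: "none", or the first misclassified point among $x_1,\dots,x_k$. The same holds at $x_k$ with the last such point. Answers elsewhere do not depend on $r$.

Fix the sample and the learner's coins, whose distribution does not depend on $r$. With at most $q$ queries there are at most $2^q$ possible outputs, so the learner succeeds for at most $2^q$ values of $r$. Taking expectations gives $(1-\delta)(k-1)\le2^q$. $\blacksquare$
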